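# NEST: Nested Sparse Truncation and MAP Inference Below the Cube-Root Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum a posteriori (MAP) inference in a discrete graphical model asks for the labeling of highest score. Let $N$ be the number of variable–label pairs. For arbitrary nonnegative pairwise potentials, the best polynomial-time approximation ratio has stood at $O(N^{1/3})$ since 2009. We show that this exponent can be lowered. We write the problem as a sparse rank-one tensor fit and develop a deterministic algorithm, NEsted Sparse Truncation (NEST), which updates one mode at a time. For every fixed $\varepsilon>0$, it runs in polynomial time and attains the ratio $O(N^{2-\sqrt3+\varepsilon})$, where $2-\sqrt3<0.268$. For potentials of order $m$ it attains the exponent $(m-1)/4+1/12+\varepsilon$, while no exponent below $(m-1)/4$ is possible under the hypergraph dense-versus-random conjecture. For satisfiable Label Cover it attains $1/5+\varepsilon$, improving on $0.233$. No result assumes anything about the interaction graph.

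# 1 Introduction

This article concerns the worst-case approximability of MAP inference when the label sets are large. Large label sets arise when a variable is a keypoint to be matched with another keypoint, a phrase to be linked with an entity, or a residue to be given a conformation. The score of a labeling is a sum of local potentials, and the natural size of the model is the number $N$ of variable–label pairs. With nonnegative pairwise potentials, maximizing the score is the weighted Max 2-CSP problem.

Charikar et al. (2011), in work first presented in 2009, gave an $O(N^{1/3})$ approximation. The same exponent was lowered to $1/4$ for the closely related densest $k$-subgraph problem by Bhaskara et al. (2010). For Max 2-CSP, their method has only been carried over to semi-random instances (Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan, 2017). To our knowledge, it has remained open whether any exponent below $1/3$ is achievable on all instances.

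## 1.1 Our proposal

We answer this question affirmatively. The table lists exponents of $N$, up to an arbitrarily small additive constant.

| Potentials | Earlier worst-case exponent | This article | Conjectured barrier |
|---|---|---|---|
| Pairwise | $1/3$ | $2-\sqrt3\approx0.268$ | $1/4$ |
| Satisfiable projections (Label Cover) | $\approx0.233$ | $1/5$ | $3-2\sqrt2\approx0.172$ |
| Order $m\ge3$ | $(m-1)/2$ (elementary) | $(m-1)/4+1/12$ | $(m-1)/4$ |

The algorithm has two steps. Step 1 generates subtensors by thresholding tensor contractions and by replacing the support of one mode at a time. The replacement supports come from recursive calls. Step 2 truncates each subtensor to at most one label per variable. The resulting partial labelings are combined greedily.

The analysis follows a nested chain of subtensors, indexed by $t\in[0,1]$. The subtensor at $t$ approximately maximizes, under the updates of Step 1, the quantity

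$$
\frac{\text{number of its nonzero entries used by an optimal labeling}}{(\text{number of its nonzero entries})^{t}} .
$$

Each single subtensor may round poorly. We show that the rounding losses, on a logarithmic scale, have a small average over $t$.

We do not reach the conjectured barriers in the last column. The degree of the polynomial running time also grows quickly with $1/\varepsilon$, so the results concern approximability and not practical computation.

## 1.2 Related works and our contributions

Three lines of work are closest to ours.

The first gives worst-case ratios for constraint satisfaction over large alphabets. Peleg (2007) obtained the exponent $1/2$, and Charikar et al. (2011) obtained $1/3$. For satisfiable Label Cover, Manurangsi and Moshkovitz (2017) obtained $1/4$. Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan (2017) lowered it to about $0.233$. They also identified the barriers $3-2\sqrt2$ and $1/4$, and attained them in a semi-random model. For $m\ge3$ we know of no published bound in terms of $N$. With $n$ variables and $q$ labels each, greedy and random labelings give the ratios $O(n^{m-1})$ and $O(q^{m-1})$, which yields the elementary entry in the table.

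The second is the log-density method for cardinality constraints (Bhaskara et al., 2010; Chlamtáč et al., 2016; Chlamtáč, Dinitz and Makarychev, 2017). From it we take the guessing of a few elements of the optimum, degree bucketing, pruning, and the greedy combination of small solutions. Under a cardinality constraint, a small set can be output whole. In MAP inference even a small set may contain many labels of one variable, so rounding loses at every scale. Our chain accounts for these losses jointly. Maximizing a density with a fractional exponent is a familiar regularization device, going back at least to Erdős and Simonovits (1970). Here the exponent varies along the chain, and the numerator counts only hidden entries.

The third is sparse tensor estimation. Alternating over the modes, with a contraction followed by a truncation, is the basic update in Sun et al. (2017) and Sun and Li (2017). Our Step 2 is a blockwise form of that update. Those papers prove local convergence under a low-rank signal model, whereas our input tensor is arbitrary.

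Our contribution is the three ratios above, together with the chain construction (Theorem 4) from which they follow.

## 1.3 Notations and structure

Write $[n]=\{1,\dots,n\}$. The order $m\ge2$ is fixed. Unless a base is shown, **logarithms are to base $N$**. A *dyadic class* is an interval $[2^h,2^{h+1})$ with integer $h\ge0$. Put $H=1+\lceil m\log_2N\rceil$ and $Q=H^{2m}$.

Section 2 describes the model, Section 3 the algorithm, and Section 4 the guarantees. All proofs are in the appendix.

# 2 Model

Each variable $v$ has a finite label set $\Sigma_v$. A *state* is a pair $(v,a)$ with $a\in\Sigma_v$, so there are $N=\sum_v|\Sigma_v|$ states. Each factor $c$ involves at most $m$ variables and has a potential $\theta_c$. A labeling $\sigma$ has probability proportional to $\exp(\mathrm{val}(\sigma))$, where

$$
\mathrm{val}(\sigma)=\sum_c\theta_c(\sigma_c).
$$

A $\rho$-approximation returns a labeling whose score is at least $\max_\sigma\mathrm{val}(\sigma)/\rho$.

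We work with a tensor form of this problem. Let $X_1,\dots,X_m$ be disjoint sets of size at most $N$, each partitioned into *blocks*. Let $\mathcal T$ be a zero–one tensor indexed by $X_1\times\dots\times X_m$, and call its nonzero positions *edges*.

A *box* is a tuple $A=(A_1,\dots,A_m)$ of *sides* $A_j\subseteq X_j$. Inclusions, unions and intersections of boxes are taken side by side, and $X=(X_1,\dots,X_m)$. The number of edges in $A$ is

$$
e(A)=\mathcal T\times_1\mathbf 1_{A_1}\times_2\cdots\times_m\mathbf 1_{A_m}.
$$

For $u\in A_j$, let $\deg_A(u)$ be the number of these edges that contain $u$. A box is *feasible* if each side has at most one element in each block. The tensor problem is

$$
\mathrm{OPT}=\max\{e(S): S\text{ feasible}\}. \tag{1}
$$

We assume throughout that there is at least one edge.

**Lemma 1.** *A deterministic polynomial-time $\rho$-approximation for (1) gives a deterministic polynomial-time $O(\rho\ln N)$-approximation for MAP inference with nonnegative potentials.*

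# 3 Inference

## 3.1 Algorithm

Algorithm 1 gives the outer loop, and its two steps are described below.

---

**Algorithm 1** NEST.

1. **Input:** an instance of (1) and a positive multiple $L$ of $4$.
2. **For** each $K\in[N]^m$, start from the full instance and an empty solution. **While** an edge remains:
   - Step 1: run $\mathrm{Refine}(1,X)$ on the remaining instance. Record the boxes returned by this call and by all recursive calls.
   - Step 2: form feasible candidates from the recorded boxes.
   - Among the candidates with $e(R)\ge1$, choose one that maximizes $e(R)\min_jK_j/|R_j|$. Add it to the solution, and delete all blocks that it meets.
3. **Output:** the best solution over all $K$.

---

**Step 1.** A *piece* of a box $B$ is obtained by two thresholding operations in each mode $j$.

- Choose a dyadic class, and keep those $u\in B_j$ for which $\deg_B(u)$ lies in it.
- Choose a second dyadic class. Among the kept elements, retain those whose block contains a number of kept elements in this class.

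Pieces without edges are discarded. There are at most $Q$ pieces, and they partition the edges of $B$. Degrees in a side of a piece $P$ differ by less than a factor of two and sum to at most $e(B)$. Hence

$$
\deg_B(u)\le 2e(B)/|P_j|\qquad\text{for all }u\in P_j. \tag{2}
$$

When $m=2$ and $u\in P_1$, let $\mathcal N_P(u)\subseteq P_2$ be the set of neighbors of $u$ in $P$. A *two-step set* of $(P,u)$ consists of all $u'\in P_1$ for which $|\mathcal N_P(u')\cap\mathcal N_P(u)|$ lies in a given dyadic class.

The procedure $\mathrm{Refine}(i,A)$ is defined for $i\in[L]$. If $i=L$, it returns all boxes in $A$ that consist of a single edge. If $i<L$, it starts with the list $\mathcal B=\{A\}$ and performs $2mL^3$ rounds. In each round, it does the following for every $B$ listed at the start of the round and every piece $P$ of $B$.

1. It calls $\mathrm{Refine}(i+1,P)$. The $j$th sides of the returned boxes are the *proposals* for side $j$ of $P$. When $m=2$, all two-step sets of $P$ are also proposals for side $1$.
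2. It adds $P$ to $\mathcal B$. It also adds every box obtained from $P$ by replacing one side with a proposal for that side.

We call the added boxes the *updates* of $B$. At the end, the procedure returns all pieces of all boxes in $\mathcal B$. Every returned box lies in $A$.

**Step 2.** Let $n_j(A)$ be the number of blocks that meet $A_j$. One sweep of contraction and truncation gives the following.

**Lemma 2.** *For every recorded box $A$ and all integers $1\le s_j\le n_j(A)$, one can compute in polynomial time a feasible $R\subseteq A$ with $|R_j|=s_j$ and*

$$
e(R)\ge2^{-m}e(A)\prod_{j=1}^m\frac{s_j}{|A_j|}.
$$

These boxes, for all $A$ and all $(s_1,\dots,s_m)$, are candidates. When $m=2$ we add two more kinds.

- A *star* consists of one element of either mode, together with one of its neighbors from each block that contains a neighbor.
- A *two-step candidate* is formed from a recorded box $A$, an element $u\in A_1$, and a two-step set $C$ of $(A,u)$. Its first side has one element of $C$ from each block that meets $C$. Its second side is $\mathcal N_A(u)$. We keep it if it is feasible.

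## 3.2 Tuning parameter selection

The only parameter is $L$, which we take to be a sufficiently large multiple of $4$ of order $1/\varepsilon$. The analysis uses

$$
\delta=L^{-3},\qquad t_i=i/L.
$$

We assume that $N^\delta$ exceeds each of the finitely many polylogarithmic factors that occur below. Otherwise $N$ is bounded by a constant, and exhaustive search applies.

Let $\omega_i$ bound the time and output size of a call at level $i$. Then $\omega_L\le N^{O(1)}$ and $\omega_i\le(N\omega_{i+1})^{O(L^3)}$. The total running time is therefore $N^{(1/\varepsilon)^{O(1/\varepsilon)}}$, times a polynomial in the input length.

# 4 Theory

## 4.1 Assumptions

All results use the first assumption. The second is used only in Section 4.4.

**Assumption 1** (Nonnegative potentials). *Each potential is an explicit table of nonnegative rational numbers and involves at most $m$ variables.*

Subtracting the smallest entry of each table enforces nonnegativity without changing the distribution. The guarantees then refer to the shifted score.

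**Assumption 2** (Projections). *The interaction graph is simple and bipartite. Each of its edges $(v,w)$, with $v$ on the left, carries a map $\pi_{vw}:\Sigma_v\to\Sigma_w$ and the potential $\mathbf 1\{\pi_{vw}(\sigma_v)=\sigma_w\}$. Some labeling satisfies at least a fixed fraction $f>0$ of these constraints.*

The case $f=1$ is satisfiable Label Cover.

## 4.2 Main result

For a feasible box $S$ with $e(S)\ge1$, define

$$
V(S)=\log\max_R\Big\{e(R)\min_j\frac{|S_j|}{|R_j|}\Big\},\qquad \Lambda(S)=\log e(S)-V(S), \tag{3}
$$

where $R$ ranges over the candidates with $e(R)\ge1$. Thus $\Lambda(S)$ compares $S$ with the best candidate, after accounting for the number of variables that the candidate uses. The next lemma shows that it suffices to bound this quantity.

**Lemma 3.** *Suppose that, in every instance obtained by deleting blocks, each feasible $S$ with $e(S)\ge\mathrm{OPT}/(2Q)$ satisfies $\Lambda(S)\le\Lambda_0$. Here $\mathrm{OPT}$ refers to the original instance. Then Algorithm 1 returns a feasible box with at least $N^{-\Lambda_0}\mathrm{OPT}/(8mQ^2)$ edges.*

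We begin with potentials of arbitrary order.

**Theorem 1.** *Under Assumption 1, for every fixed $m\ge2$ and $\varepsilon>0$, MAP inference has a deterministic polynomial-time approximation with ratio*

$$
O\big(N^{(m-1)/4+1/12+\varepsilon}\big).
$$

To assess this exponent, we use the following case of the hypergraph dense-versus-random conjecture (Chlamtáč, Dinitz and Makarychev, 2017, Conjecture 1.5). Let $k=\lfloor\sqrt n\rfloor$ and fix $0<\zeta<(m-1)/2$. The conjecture says that no polynomial-time algorithm distinguishes, with high probability, between

- a random $m$-uniform hypergraph on $n$ vertices with edge probability $n^{-(m-1)/2}$, and
- an arbitrary $m$-uniform hypergraph on $n$ vertices in which some $k$ vertices induce average degree at least $k^\zeta$.

We take it to cover randomized algorithms. Chlamtáč and Manurangsi (2018) give supporting lower bounds for the Sherali–Adams hierarchy.

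**Proposition 1.** *Under this conjecture, for every $\varepsilon>0$, no polynomial-time algorithm attains the ratio $O(N^{(m-1)/4-\varepsilon})$ under Assumption 1.*

Under the conjecture, then, the optimal exponent is determined to within $1/12$ at every order, and its growth rate in $m$ is exactly $1/4$.

## 4.3 Pairwise potentials

At $m=2$, Theorem 1 gives the known exponent $1/3$. Its proof leaves two facts unused: average degrees cannot increase appreciably along the chain, and stars are available in both directions. Together they give the improvement.

**Theorem 2.** *Under Assumption 1 with $m=2$, for every fixed $\varepsilon>0$, MAP inference has a deterministic polynomial-time approximation with ratio $O(N^{2-\sqrt3+\varepsilon})$.*

## 4.4 Projection potentials

Under Assumption 2, a correct label on the left determines many correct labels on the right. The two-step sets exploit this.

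**Theorem 3.** *Under Assumption 2, for every fixed $\varepsilon>0$, there is a deterministic polynomial-time approximation with ratio $O(N^{1/5+\varepsilon})$.*

# Appendix

Section A1 states three auxiliary lemmas. Section A2 constructs the chain and proves Theorem 1. Section A3 contains the remaining proofs.

We write $p\lesssim q$ for $p\le q+c/L$, where $c$ depends only on $m$. We write $p\approx q$ if both $p\lesssim q$ and $q\lesssim p$. For a sequence indexed by levels, put $\langle p\rangle=L^{-1}\sum_{i=1}^Lp^i$. Superscripts $i,l,k$ denote levels.

## A1 Auxiliary lemmas

**Lemma 4.** *Every box $T$ with $e(T)\ge1$ contains a box $T'$ such that $e(T')\ge e(T)/2$ and $\deg_{T'}(u)\ge e(T)/(2m|T_j|)$ for all $j$ and all $u\in T'_j$.*

**Lemma 5.** *Let $f_1,f_2$ be positive nonincreasing step functions on $(0,1]$, each with integral at most $M$. Then*

$$
\int_0^1\frac{dy}{\max(f_1(y),f_2(y))}\ge\frac3{4M}.
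$$

**Lemma 6.** *Let $0\le\tau_1\le\dots\le\tau_L<1$. For $j=1,2$, let $x_j^l\ge g^l\ge0$ and $\sum_lx_j^l\le1$. Suppose that*

$$
\sum_{l\le i}g^l\le\max_j\sum_{l\le i}\tau_lx_j^l\quad\text{for all }i,\qquad \sum_{l\le L}g^l\le\min_j\sum_{l\le L}\tau_lx_j^l.
$$

*Then $\sum_l(1-\tau_l)g^l\le2-\sqrt3$.*

## A2 Proof of Theorem 1

Fix an instance of (1) and a feasible box $S$ with $e(S)\ge1$. Write $V=V(S)$ and $\Lambda=\Lambda(S)$. We analyze the two steps separately and then average over the levels.

### A2.1 The boxes produced in Step 1

**Theorem 4.** *There are boxes*

$$
X=A^0\supseteq A^1\supseteq\dots\supseteq A^L,\qquad S=T^0\supseteq S^0\supseteq T^1\supseteq\dots\supseteq S^{L-1}\supseteq T^L,
$$

*such that $A^1,\dots,A^L$ are recorded, $T^i\subseteq A^i$, and $A^L=T^L$ is a single edge. Put*

$$
a_j^i=\log|A_j^i|,\quad b^i=\log e(A^i),\quad \alpha_j^i=\log|T_j^i|,\quad\beta^i=\log e(T^i).
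$$

*The following hold for every mode $j$.*

*(a) For $0\le i<L$ and $u\in S_j^i$, we have $\log\deg_{S^i}(u)\ge\beta^i-\alpha_j^i-\delta$.*

*(b) For $1\le i\le L$ and $u\in A_j^i$, we have $\log\deg_{A^i}(u)\le b^i-a_j^i+3L\delta$.*

*(c) For $1\le i\le L$, we have $\beta^{i-1}-\beta^i\le t_i(b^{i-1}-b^i)+2\delta$.*

*(d) For $1\le i<L$, the set $A_j^{i+1}$ is a proposal for side $j$ of $A^i$. Every such proposal $C$ that meets $S_j^i$ satisfies*

$$
\alpha_j^i-\log|C\cap S_j^i|\ge t_i(a_j^i-\log|C|)-4\delta.
$$

*Proof.* We always obtain $S^i$ from $T^i$ by Lemma 4, which gives (a).

Let $1\le i<L$. Suppose that $S^{i-1}\subseteq A^{i-1}$ has been constructed and that the algorithm calls $\mathrm{Refine}(i,A^{i-1})$. Define

$$
\Phi(B)=\log e(B\cap S^{i-1})-t_i\log e(B),
$$

with $\Phi(B)=-\infty$ if $e(B\cap S^{i-1})=0$. All finite values lie in $[-m,m]$.

Start from $A^{i-1}$, and move to an update whenever this raises $\Phi$ by more than $\delta$. After fewer than $2m/\delta=2mL^3$ moves, we reach a box $B$ such that

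$$
\Phi(B)\ge\Phi(A^{i-1}),\qquad \Phi(B')\le\Phi(B)+\delta\quad\text{for every update }B'\text{ of }B. \tag{A1}
$$

The box $B$ is listed before the last round. So each of its pieces is returned and is also passed to a call at level $i+1$.

Let $A^i$ be a piece of $B$ that contains the most edges of $S^{i-1}$, and put $T^i=A^i\cap S^{i-1}$. Write $\hat b=\log e(B)$, so that $\hat b\ge b^i$. There are at most $Q\le N^\delta$ pieces, and therefore

$$
\Phi(B)\le\beta^i+\delta-t_i\hat b. \tag{A2}
$$

For (b), apply (A1) to the update $A^i$. With (A2), it gives $t_i(\hat b-b^i)\le2\delta$, so $\hat b\le b^i+2L\delta$. Now use (2).

For (c), Lemma 4 gives $\Phi(A^{i-1})\ge\beta^{i-1}-\delta-t_ib^{i-1}$. Combine this with the first part of (A1), with (A2), and with $\hat b\ge b^i$.

For (d), let $B'$ be $A^i$ with its $j$th side replaced by $C$. By (2),

$$
\log e(B')\le\log|C|+\hat b-a_j^i+\delta.
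$$

Every edge of $S^i$ through $C\cap S_j^i$ lies in $B'\cap S^{i-1}$. By (a),

$$
\log e(B'\cap S^{i-1})\ge\log|C\cap S_j^i|+\beta^i-\alpha_j^i-\delta.
$$

On the other hand, (A1) and (A2) give $\Phi(B')\le\beta^i+2\delta-t_i\hat b$. These three bounds give the inequality in (d).

Finally, take $A^L=T^L$ to be any edge of $S^{L-1}$. At $i=L$, (b) is trivial and (c) follows from $\beta^{L-1}\le b^{L-1}$. Each $A^{i+1}$ is returned by $\mathrm{Refine}(i+1,A^i)$, so its sides are proposals. $\square$

### A2.2 The value obtained in Step 2

Define

$$
x_j^l=a_j^{l-1}-a_j^l,\qquad U_j^i=\sum_{l=1}^it_{l-1}x_j^l,\qquad \kappa_j=U_j^L.
$$

Then $x_j^l\ge0$ and $\sum_lx_j^l\le1$. Since $a_j^L=0$, summation by parts gives $\langle a_j\rangle=\kappa_j$.

Apply (d) at level $l-1$ to $C=A_j^l$, and note that $T_j^l\subseteq C\cap S_j^{l-1}$. This gives

$$
\alpha_j^{l-1}-\alpha_j^l\ge t_{l-1}x_j^l-4\delta. \tag{A3}
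$$

The inequality also holds for $l=1$, because $t_0=0$. Summing over $l\le i$ and over $l>i$, we obtain

$$
\alpha_j^0-\alpha_j^i\gtrsim U_j^i,\qquad\alpha_j^i\gtrsim\kappa_j-U_j^i. \tag{A4}
$$

Summing (c) gives $\beta^0\le L^{-1}\sum_{i=0}^{L-1}b^i+2L\delta$. Since $b^0\le m$,

$$
\Lambda=\beta^0-V\lesssim\langle b\rangle-V. \tag{A5}
$$

The box $T^i$ is feasible and lies in $A^i$, so $|T_j^i|\le n_j(A^i)$. Apply Lemma 2 to $A^i$ with $s_j=|T_j^i|$. By (3), for every $i\in[L]$,

$$
V\gtrsim b^i-\sum_j(a_j^i-\alpha_j^i)+\min_j(\alpha_j^0-\alpha_j^i). \tag{A6}
$$

Now put

$$
F^i=b^i-V+\sum_j(\kappa_j-a_j^i).
$$

Inequalities (A4)–(A6) and the identity $\langle a_j\rangle=\kappa_j$ give

$$
\Lambda\lesssim\langle F\rangle,\qquad F^i\lesssim\sum_jU_j^i-\min_jU_j^i. \tag{A7}
$$

### A2.3 Averaging over the levels

Partition $[L]$ into sets $I_1,\dots,I_m$ so that mode $j$ attains the minimum in (A7) whenever $i\in I_j$. Put $w_j(l)=|I_j\cap\{l,\dots,L\}|/L$. Then

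$$
\Lambda\lesssim\sum_j\sum_lx_j^l\,t_{l-1}\big(1-t_{l-1}-w_j(l)\big).
$$

The coefficients of $x_j^l$ are nonnegative, and $\sum_lx_j^l\le1$. For each $j$, let $l_j$ index the largest coefficient, and put $s_j=t_{l_j-1}$. Let $s=\min_js_j$ and $s'=\max_js_j$. Each $w_j$ is nonincreasing and $\sum_jw_j(l)=1-t_{l-1}$, so

$$
\sum_js_jw_j(l_j)\ge s(1-s').
$$

Choose two distinct modes that attain $s$ and $s'$, and bound $s_j(1-s_j)$ by $1/4$ for the others. We get

$$
\Lambda\lesssim\frac{m-2}4+s(s'-s)+s'(1-s')\le\frac{m-2}4+s'-\frac34s'^2\le\frac{m-2}4+\frac13.
$$

The last expression equals $(m-1)/4+1/12$. The bound holds for every instance and every feasible $S$ with an edge, so Lemmas 3 and 1 complete the proof. $\square$

## A3 Proofs of the lemmas and remaining results

### A3.1 Proof of Lemma 1

Let each $X_j$ be a copy of the set of states, with one block per variable. For every factor and every labeling of its variables, add the value of the potential to the corresponding entry of a weighted tensor. If the factor has fewer than $m$ variables, repeat its last state in the remaining modes. Using the same labeling in all modes shows that the weighted optimum $W$ is at least the optimal score.

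Conversely, take a feasible box of weight $w$, and extend each side to a full labeling. Let each variable independently take its label from a uniformly random side. Each labeled factor that contributes to $w$ is realized with probability at least $m^{-m}$. By nonnegativity, the expected score is at least $m^{-m}w$. The method of conditional expectations finds a labeling with at least this score.

It remains to remove the weights. Let $w_{\max}\le W$ be the largest entry. Entries below $w_{\max}/(2N^m)$ have total weight at most $W/2$. The other entries fall into $O(\ln N)$ classes, within which weights differ by at most a factor of two. Solve (1) for the indicator tensor of each class and keep the heaviest answer. Its weight is $\Omega(W/(\rho\ln N))$. $\square$

### A3.2 Proof of Lemma 2

The box $A$ is a piece or a single edge. So each block contains at most $2|A_j|/n_j(A)$ elements of $A_j$. Choose $s_j$ of the $n_j(A)$ blocks uniformly, and then one element of $A_j$ uniformly from each chosen block. Every element of $A_j$ is selected with probability at least $s_j/(2|A_j|)$.

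Start with the vectors $\mathbf p_j=\frac{s_j}{2|A_j|}\mathbf 1_{A_j}$. The multilinear form of $\mathcal T$ at these vectors equals the claimed lower bound. For $j=1,\dots,m$, contract $\mathcal T$ with the current vectors of the other modes. Within $A_j$, select a largest entry of the contraction in each block, and keep the $s_j$ largest selections. Replace $\mathbf p_j$ by their indicator vector.

This selection is at least as good as the random one, so by nonnegativity the value never decreases. The final vectors define $R$. $\square$

### A3.3 Proof of Lemma 3

Some piece $P$ of an optimal box has $e(P)\ge\mathrm{OPT}/Q$. Consider the run with $K_j=|P_j|$. By (2), each element of $P_j$ lies in at most $2\,\mathrm{OPT}/K_j$ edges of $P$.

Call $\max_j|R_j|/K_j$ the *load* of a candidate $R$, and put $\eta=1/(4mQ)$. While the total load chosen so far is below $\eta$, fewer than $\eta K_j$ blocks of mode $j$ have been deleted. Each block contains at most one element of $P$. So the surviving part $S$ of $P$ satisfies

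$$
e(S)\ge \mathrm{OPT}/Q-2m\eta\,\mathrm{OPT}=\mathrm{OPT}/(2Q).
$$

In particular, the loop continues. Since $K_j\ge|S_j|$, the next chosen candidate has at least $N^{-\Lambda_0}\mathrm{OPT}/(2Q)$ edges per unit of load.

The chosen candidates use disjoint blocks. Their union is therefore feasible, and their edge sets are disjoint. Summing until the total load first reaches $\eta$ proves the claim. $\square$

### A3.4 Proof of Lemma 4

Repeatedly delete any element of any mode $j$ whose current degree is below $e(T)/(2m|T_j|)$. Deletions in one mode remove at most $e(T)/(2m)$ edges in total. So at least half of the edges remain. $\square$

### A3.5 Proof of Lemma 5

By scaling, take $M=1$. We use induction on the number of intervals in a common step partition. By symmetry, suppose that $f_2\ge f_1$ on the last interval. If $f_2\ge f_1$ everywhere, Jensen's inequality gives the lower bound $1$. This covers the base case.

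Otherwise, let $y\in(0,1)$ be the right end of the last interval on which $f_1>f_2$. Let $G$ be the average of $f_2$ over $(y,1]$. By monotonicity, $G\le1$, and both functions are at least $G$ on $(0,y]$. By Jensen's inequality, the interval $(y,1]$ contributes at least $(1-y)/G$.

Suppose first that $G\le2/3$. Apply the induction hypothesis to the functions $s\mapsto yf_j(ys)$. It shows that $(0,y]$ contributes at least $3y^2/4$. The total is at least

$$
\tfrac34y^2+\tfrac32(1-y)=\tfrac34+\tfrac34(1-y)^2\ge\tfrac34.
$$

Suppose now that $2/3<G\le1$. Since $\max(f_1,f_2)=f_1+f_2-\min(f_1,f_2)$,

$$
\int_0^y\max(f_1,f_2)\le1+\big(1-G(1-y)\big)-Gy=2-G.
$$

Apply Jensen's inequality on $(0,y]$, and then minimize over $y$. The total is at least

$$
\frac{y^2}{2-G}+\frac{1-y}G\ge\frac{5G-2}{4G^2}=\frac34+\frac{(3G-2)(1-G)}{4G^2}\ge\frac34. \qquad\square
$$

### A3.6 Proof of Lemma 6

Put

$$
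Y^i=\sum_{l\le i}(1-\tau_l)g^l,\qquad Z_j^i=\sum_{l\le i}\tau_l(x_j^l-g^l),\qquad Y=Y^L.
$$

We may assume $Y>0$. The hypotheses say that $Y^i\le\max_jZ_j^i$ and $Y\le\min_jZ_j^L$.

For $y\in(0,1]$, let $l(y)$ be the first $i$ with $Y^i\ge yY$. Let $l_j(y)$ be the first $i$ with $Z_j^i\ge yY$. These indices exist, $\tau_{l_j(y)}>0$, and $l(y)\ge\min_jl_j(y)$. The functions

$$
f_j(y)=\frac1{\tau_{l_j(y)}}-1
$$

are positive nonincreasing step functions.

The set $\{y:l_j(y)=l\}$ has length at most $\tau_l(x_j^l-g^l)/Y$. Therefore

$$
\sum_l(x_j^l-g^l)\ge Y\int_0^1(1+f_j).
$$

The set $\{y:l(y)=l\}$ has length $(1-\tau_l)g^l/Y$. Therefore

$$
\sum_lg^l=Y\int_0^1\frac{dy}{1-\tau_{l(y)}}\ge Y\int_0^1\Big(1+\frac1{\max(f_1,f_2)}\Big).
$$

Let $M=\max_j\int_0^1f_j$, and add the two bounds for a mode that attains $M$. By Lemma 5,

$$
1\ge Y\Big(2+M+\frac3{4M}\Big)\ge Y(2+\sqrt3).
$$

Thus $Y\le2-\sqrt3$. $\square$

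### A3.7 Proof of Theorem 2

Use the notation of Section A2 with $m=2$. We may assume $V<\beta^0$, since otherwise $\Lambda\le0$.

Some element of $S_1$ has at least $e(S)/|S_1|$ neighbors in $S_2$, all in different blocks. Its star therefore has $s\ge e(S)/|S_1|$ edges, and its value in (3) is $\min(s|S_1|,|S_2|)$. Hence $V\ge\min(\beta^0,\alpha_2^0)$, which forces $V\ge\alpha_2^0$. Symmetrically, $V\ge\alpha_1^0$. By (A4), $V\gtrsim\max_j\kappa_j$.

We also have $b^i\le a_1^i+a_2^i$, so $F^i\le\kappa_1+\kappa_2-V$. Together with (A7), this shows that for an absolute constant $c$,

$$
F^i\le\max_jU_j^i+c/L,\qquad F^i\le\min_j\kappa_j+c/L. \tag{A8}
$$

For $l\ge2$, part (b) of Theorem 4 at level $l-1$ gives

$$
b^l-a_j^l\le b^{l-1}-a_j^{l-1}+3L\delta\qquad(j=1,2). \tag{A9}
$$

Consequently,

$$
F^l-F^{l-1}=x_1^l+x_2^l-(b^{l-1}-b^l)\le\min_jx_j^l+3L\delta. \tag{A10}
$$

We remove the error terms by setting $G^0=0$ and

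$$
G^i=\max\Big\{0,\ \max_{1\le l\le i}\big(F^l-3lL\delta-c/L\big)\Big\},\qquad g^i=G^i-G^{i-1}.
$$

Since $U_j^1=0$, (A8) gives $g^1=0$. For $l\ge2$, (A10) gives $0\le g^l\le\min_jx_j^l$. By (A8) and the monotonicity of $U_j^i$ in $i$,

$$
G^i\le\max_jU_j^i,\qquad G^L\le\min_jU_j^L.
$$

So Lemma 6 applies with $\tau_l=t_{l-1}$. Finally, $F^i\le G^i+(3+c)/L$, and (A7) yields

$$
\Lambda\lesssim\langle G\rangle=\sum_l(1-t_{l-1})g^l\le2-\sqrt3.
$$

Lemmas 3 and 1 complete the proof. $\square$

### A3.8 Proof of Theorem 3

**Stage 1: preprocessing.** Let $M$ be the number of constraints. Group the left variables by the dyadic class of their degree in the interaction graph. For each group, run Algorithm 1 with $X_1$ the states of that group and $X_2$ the right states. The edges are the pairs of states that satisfy a constraint. Return the best answer.

Some group has $\mathrm{OPT}\ge fM/H$. If it has $n$ variables, each of its states has degree at most $2M/n$, because the constraints are projections. Every box $S$ considered in Lemma 3 has $|S_1|\le n$ and $e(S)\ge fM/(2QH)$. Thus, with $D=\beta^0-\alpha_1^0$,

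$$
\deg_X(u)\le N^{D+\delta}\qquad\text{for all }u\in X_1. \tag{A11}
$$

By Lemma 3, it suffices to prove $\Lambda\lesssim1/5$ for such $S$.

**Stage 2: degrees along the chain.** Put

$$
d_j^i=b^i-a_j^i,\qquad\gamma_j^i=\beta^i-\alpha_j^i,\qquad\lambda^i=a_2^i-\alpha_2^i.
$$

For $l\ge2$, let $r_j^l=d_j^{l-1}-d_j^l+3L\delta$. This is nonnegative by (A9). Subtracting (A3) from part (c) of Theorem 4 gives

$$
\gamma_j^{l-1}-\gamma_j^l\le t_{l-1}(d_j^{l-1}-d_j^l)+\frac{b^{l-1}-b^l}L+6\delta.
$$

The last two terms sum to $O(1/L)$ over all $l$. Hence

$$
\gamma_j^0-\gamma_j^i\lesssim\sum_{l=2}^it_{l-1}r_j^l. \tag{A12}
$$

Write $W^i$ for the right side when $j=2$. It is nonnegative, and $W^1=0$.

For $i\ge1$, part (b) of Theorem 4 and (A11) give $\gamma_1^i\lesssim d_1^i\lesssim D$. By (A12),

$$
D-\gamma_1^i\lesssim t_i(d_1^1-d_1^i)\lesssim t_i(D-\gamma_1^i).
$$

When $t_i\le3/4$, we may divide by $1-t_i$. We conclude that

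$$
\gamma_1^i\approx d_1^i\approx D\qquad(1\le i\le3L/4). \tag{A13}
$$

For these $i$, we have $b^i-(a_1^i-\alpha_1^i)\approx\beta^i$. So (A6) gives $\Lambda\lesssim\lambda^i+\max_j(\gamma_j^0-\gamma_j^i)$, and hence

$$
\Lambda\lesssim\lambda^i+W^i\qquad(1\le i\le3L/4). \tag{A14}
$$

**Stage 3: a two-step set.** Fix $1\le k\le3L/4$ and $u\in S_1^k$. Let $\mathcal N=\mathcal N_{A^k}(u)$. It has at most one element in each block, and $\log|\mathcal N|\lesssim D$ by (A11).

Apply part (a) of Theorem 4 to $u$ and then to its neighbors in $S^k$. It shows that at least $N^{\gamma_1^k+\gamma_2^k-2\delta}$ edges of $S^k$ meet $\mathcal N$. Some two-step set $C$ of $(A^k,u)$ contains the left ends of at least a $1/H$ fraction of them. Write its dyadic class as $[N^h,2N^h)$, and put $z^k=D-h$.

Each element of $C$ has between $N^h$ and $2N^h$ neighbors in $\mathcal N$. Counting the edges between $C$ and $\mathcal N$, with part (b) of Theorem 4 for the upper bound, gives

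$$
\log|C\cap S_1^k|\gtrsim\gamma_2^k+z^k,\qquad\log|C|\lesssim d_2^k+z^k. \tag{A15}
$$

The corresponding two-step candidate $R$ is feasible. It has $|R_1|\ge|C\cap S_1^k|$ and $e(R)\ge N^h|R_1|$. By (3),

$$
V\gtrsim\min\{\alpha_1^0+h,\ \alpha_2^0+\gamma_2^k\}.
$$

Using (A12), we find an absolute constant $c$ such that

$$
\Lambda\le\max(z^k,W^k)+c/L. \tag{A16}
$$

The set $C$ is also a proposal for side $1$ of $A^k$. Insert (A15) into part (d) of Theorem 4. By (A13), $\alpha_1^k-\gamma_2^k\approx\alpha_2^k-D$ and $a_1^k-d_2^k\approx a_2^k-D$. We obtain

$$
\alpha_2^k-D-z^k\gtrsim t_k(a_2^k-D-z^k).
$$

Since $1-t_k\ge1/4$, this rearranges to

$$
a_2^k-D\gtrsim z^k+\frac{\lambda^k}{1-t_k}. \tag{A17}
$$

**Stage 4: combining the levels.** If $\Lambda\le c/L$, we are done. Otherwise, let $k$ be the largest index in $[3L/4]$ with $W^k<\Lambda-c/L$. By (A16), $z^k\gtrsim\Lambda$. If $k<3L/4$, we also have $W^{k+1}\gtrsim\Lambda$.

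Define nonnegative weights $w_1,\dots,w_{k+1}$ by

$$
\sum_{l\le i}w_l=\frac1{1-t_i}\quad(1\le i\le k),\qquad\sum_{l\le k+1}w_l=4.
$$

If $k=3L/4$, then $w_{k+1}=0$. In either case, $w_{k+1}(\Lambda-W^{k+1})\lesssim0$.

By (A3), $\lambda^i-\lambda^{i+1}\le(1-t_i)x_2^{i+1}+4\delta$. Divide by $1-t_i$, sum over $1\le i<k$, and combine with (A17). Summation by parts gives

$$
a_2^1-D\gtrsim\Lambda+\sum_{i=1}^kw_i\lambda^i.
$$

The weights have total at most $4$, so we may apply (A14) term by term:

$$
a_2^1-D\gtrsim\Lambda+\sum_{i=1}^{k+1}w_i(\Lambda-W^i)=5\Lambda-\sum_{l=2}^{k+1}r_2^l\,t_{l-1}\Big(4-\frac1{1-t_{l-1}}\Big).
$$

For $t<1$, the inequality $t\big(4-\frac1{1-t}\big)\le1$ is equivalent to $(2t-1)^2\ge0$. Moreover, the $r_2^l$ are nonnegative, and $\sum_{l=2}^Lr_2^l\approx d_2^1$ because $d_2^L=0$. Therefore

$$
5\Lambda\lesssim a_2^1+d_2^1-D\approx b^1-d_1^1=a_1^1\le1.
$$

This proves $\Lambda\lesssim1/5$. $\square$

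### A3.9 Proof of Proposition 1

We use the standard random partition reduction; compare Charikar et al. (2011). Assign each of the $n$ vertices, independently and uniformly, as a label of one of $k$ variables. Discard variables without labels. Each hyperedge whose vertices belong to distinct variables contributes one to the score when all its vertices are selected. Then $N=n$.

In the random case, the number of hyperedges in a fixed $k$-set is binomial with mean at most $k^mn^{-(m-1)/2}\le k$. A Chernoff bound and a union bound over at most $n^k$ sets show that the optimal score is $O(k\ln n)$ with high probability.

In the other case, some $k$-set contains at least $k^{1+\zeta}/m$ hyperedges. With high probability, no variable receives more than $\ln n$ of its vertices. By Markov's inequality, with high probability at least half of these hyperedges have their vertices in distinct variables. Let each variable choose uniformly among its vertices from this set, if it has any. The expected score is at least $k^{1+\zeta}/(2m(\ln n)^m)$.

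It suffices to consider $\varepsilon<(m-1)/2$. Take $\zeta=(m-1)/2-\varepsilon$. The two optimal scores then differ by a factor of at least $N^{(m-1)/4-\varepsilon/2-o(1)}$. An $O(N^{(m-1)/4-\varepsilon})$-approximation would distinguish the two cases. $\square$
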